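\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{Theorem}[equation]{Theorem}
\newtheorem{Lemma}[equation]{Lemma}
\newtheorem{Corollary}[equation]{Corollary}
\newtheorem{Fact}[equation]{Fact}
\newtheorem{Example}[equation]{Example}
\newenvironment{Proof}{\par\noindent{\sc Proof.}\ \ignorespaces}{\hspace*{\fill}$\Box$\par\medskip}

\newcommand{\dom}[1]{A^-[#1]}
\newcommand{\ok}[1]{#1^{ok}}
\newcommand{\ovr}[1]{\overline{#1}}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\true}{\mathbf{1}}
\newcommand{\false}{\mathbf{0}}

\title{Semikernels, inconsistency and uniqueness: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Walicki and Dyrkolbotn take as the models of a digraph its closed
  semikernels with maximal domains, and prove that all models have the
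  same domain. We derive this theorem from a one-line identity between
  sets, for arbitrary digraphs and without the axiom of choice. For
  finitely branching digraphs, closed semikernels turn out to be the
  autarkies of the associated clauses. In that case we also obtain
  short proofs of their syntactic description of the models and of
  their completeness theorem for direct resolution.
\end{abstract}

\section{Introduction}
An inconsistent theory may still allow truth-values to be assigned to
some of its atoms, and one would like the set of these atoms not to
depend on the values chosen. Walicki and Dyrkolbotn \cite{WD} give a
semantics with this property. A theory is presented as a digraph, and
its models are certain semikernels, each evaluating a set of vertices
which we call its domain. Their main theorem
\cite[Theorem~3.10]{WD} says that any two models of a digraph have the
same domain.\footnote{Numbering and comparisons refer to the arXiv
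version \cite{WD}. A journal version appeared as \cite{WDj}; its proofs
have not been compared with the ones given here.}

We give a short proof of this theorem. It combines two semikernels
into the same set as \cite[Lemma~3.9]{WD} does. The work in \cite{WD}
lies in verifying that this set is a closed semikernel. That takes a
translation into 3-partitions, an auxiliary result on restricting a
semikernel to reachable vertices, another on unions of semikernels,
and six further steps, the last a nested analysis of cases. Our
contribution is to compute the domain of the combined set
\emph{first}. This takes one line, and the required properties can be
read off from the answer, so that none of these devices is needed.

The closest result elsewhere concerns autarkies \cite{MS}, the partial
assignments which satisfy every clause they touch. Autarkies can be
composed \cite{Ok}, and so all maximal autarkies of a finite clause set
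evaluate the same variables \cite{Ku,KM}. We show that closed
semikernels are autarkies in another notation. One could prove the
main theorem that way, but the translation alone is longer than the
direct proof. Its use is in shortening the treatment of resolution.

Section \ref{bac} recalls the definitions. Section \ref{main} proves
the main theorem, Theorem \ref{th:main}, for all digraphs and from the
definitions alone. The later sections are not needed for it. Section
\ref{logic} reproves, for finitely branching digraphs, the two
principal results of \cite{WD} on resolution. Section \ref{rem}
comments on the roles of closure and of the axiom of choice.

\section{Digraphs as theories}\label{bac}
A \emph{graph} is a set $G$ with an edge relation
$A\subseteq G\times G$. Loops are allowed, and neither $G$ nor the
degrees need be finite. For $X\subseteq G$, let $A(X)$ be the set of
vertices with an edge from $X$, and $A^-(X)$ the set of those with an
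edge to $X$. Put
\[
A[X]=X\cup A(X), \qquad \dom X=X\cup A^-(X),
\]
omitting braces for singletons. All four operations distribute over
arbitrary unions. We call $\dom X$ the \emph{domain} of $X$. A set is
\emph{independent} if no edge has both ends in it.

A graph stands for the theory
$\{x\leftrightarrow\bigwedge_{y\in A(x)}\neg y\mid x\in G\}$. The
classical models of this theory, viewed as sets of true atoms, are the
\emph{kernels}, that is, the independent sets with domain $G$
\cite{Cook,BGW}. A \emph{semikernel} \cite{NL} is a set $S$ with
$A(S)\subseteq A^-(S)\subseteq G\setminus S$. It is \emph{closed} if
$A^-(\dom S)\subseteq\dom S$ \cite[(3.1)]{WD}. The inclusion
$A^-(S)\subseteq G\setminus S$ expresses independence, and an
independent $S$ is disjoint from $A(S)$. So $S$ is a closed semikernel
exactly when
\begin{equation}\label{csk}
\text{(a) $S$ is independent,}\qquad
\text{(b) } A(S)\subseteq\dom S,\qquad
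\text{(c) } \dom{\dom S}=\dom S.
\end{equation}
A \emph{model} of $G$ is a closed semikernel whose domain is maximal,
under inclusion, among the domains of closed semikernels
\cite[(3.3)]{WD}. The set of models is $\Mod(G)$. A model regards its
own elements as true, the rest of its domain as false, and all other
vertices as involved in inconsistency.

\begin{Example}\label{ex}
  Let $G$ consist of $a'\rightleftarrows a\leftarrow b\rightarrow s$
  and a separate vertex $l$ with a loop. The semikernel $\{a'\}$ is not
  closed, as its domain contains $a$ but not $b$. Both $\{a\}$ and
  $\{a',s\}$ are closed semikernels, but their union is not
  independent. The models are $\{a,s\}$ and $\{a',s\}$, each with domain
  $G\setminus\{l\}$.
\end{Example}

\section{Uniqueness of the domain}\label{main}
As the example shows, to combine two closed semikernels we may have to
discard some vertices. Those already in the domain of the first can be
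discarded from the second without shrinking the joint domain.

\begin{Lemma}\label{le:main}
  If $S$ and $R$ are closed semikernels of a graph, then so is
  $T=S\cup(R\setminus\dom S)$, and $\dom T=\dom S\cup\dom R$.
\end{Lemma}
\begin{Proof}
  Let $D=\dom S$. By (c), $\dom S=\dom D$, and so
  \begin{equation}\label{id}
    \dom T=\dom D\cup\dom{R\setminus D}=\dom{D\cup R}=\dom S\cup\dom R.
  \end{equation}
  The right side includes $A(S)\cup A(R)\supseteq A(T)$, which is (b)
  for $T$. It is fixed by $\dom{\,\cdot\,}$ because both its terms
  are, which is (c). For (a), $S$ and $R$ are independent, and no edge
  joins $S$ and $R\setminus D$, since $A(S)\cup A^-(S)\subseteq D$.
\end{Proof}

\begin{Theorem}[{\cite[Theorem 3.10]{WD}}]\label{th:main}
  In any graph $G$, any two models $S,R\in\Mod(G)$ satisfy
  $\dom S=\dom R$.
\end{Theorem}
\begin{Proof}
  The domain of $T$ from Lemma \ref{le:main} includes both $\dom S$ and
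  $\dom R$. By their maximality, it equals both.
\end{Proof}

This completes the proof of the main theorem. With Zorn's lemma, the
same construction shows that the theorem is never vacuous.

\begin{Corollary}\label{cor:ex}
  Assuming the axiom of choice, every closed semikernel of a graph is
  contained in a model. In particular, every graph has a model.
\end{Corollary}
\begin{Proof}
  Conditions (b) and (c) are preserved by all unions, and (a) by unions
  of chains. Hence every closed semikernel, $\emptyset$ for instance,
  is contained in an inclusion-maximal one, $S$. For any closed
  semikernel $R$, the set $T$ of Lemma \ref{le:main} includes $S$ and
  so equals it. Thus $\dom R\subseteq\dom S$, and $S$ is a model.
\end{Proof}

\section{Resolution}\label{logic}
In this section we use the axiom of choice and assume, as in the
finitary logic of \cite{WD}, that $G$ is \emph{finitely branching}:
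every $A(x)$ is finite. A \emph{clause} is a finite set of literals
$x$, $\ovr x$, with $x\in G$. The clausal theory $\Gamma$ of $G$ has,
for each vertex $x$, the positive clause $A[x]$ and the negative
clauses $\{\ovr x,\ovr y\}$ for $y\in A(x)$. A clause is
\emph{provable} if it can be obtained from $\Gamma$ and the axioms
$\{x,\ovr x\}$ by resolution, which leads from $B\cup\{x\}$ and
$C\cup\{\ovr x\}$ to $B\cup C$. There is no weakening.

Following \cite{RIP,WD}, let $G^\bot$ be the set of atoms $x$ for which
both $\{x\}$ and $\{\ovr x\}$ are provable, and
$\ok G=G\setminus G^\bot$. Write $\ok C$ for the clause $C$ with all
literals over $G^\bot$ deleted, and
$\ok\Gamma=\{\ok C\mid C\in\Gamma\}\setminus\{\emptyset\}$.

A partial assignment $\alpha:D\to\{\false,\true\}$, with domain
$D\subseteq G$, \emph{touches} a clause if some atom of the clause is
in $D$. It \emph{verifies} the clause if it makes one of its literals
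true. It is an \emph{autarky} if it verifies every clause of $\Gamma$
which it touches. For $S\subseteq G$, let $\alpha_S$ be the assignment
with domain $\dom S$ which is $\true$ exactly on $S$.

\begin{Fact}\label{aut}
  The map $S\mapsto\alpha_S$ is a bijection from the closed semikernels
  onto the autarkies.
\end{Fact}
\begin{Proof}
  The map is clearly injective. Note that $A[x]$ meets a set $X$ iff
  $x\in\dom X$.

  Let $S$ be a closed semikernel with domain $D$. If $\alpha_S$ touches
  one of the clauses introduced for $x$, then $x\in\dom D=D=\dom S$. So
  $A[x]$ meets $S$ and is verified. For $y\in A(x)$, either
  $x\in D\setminus S$, or $x\in S$ and then $y\in D\setminus S$ by (a)
  and (b). So $\{\ovr x,\ovr y\}$ is verified as well.

  Conversely, let $\alpha$ be an autarky with domain $D$, and
  $S=\alpha^{-1}(\true)$. The positive clauses give
  $\dom D\subseteq\dom S$. The negative ones show that an edge with one
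  end in $S$ has its other end in $D\setminus S$. Hence $S$ is
  independent and $A(S)\cup\dom S\subseteq D$. Now
  $D\subseteq\dom D\subseteq\dom S\subseteq D$, which gives (b), (c)
  and $\alpha=\alpha_S$.
\end{Proof}

The next two statements are a form of the duality between autarkies
and resolution, established for finite clause sets by Kullmann
\cite[Lemma~3.13, Theorem~3.16]{Ku}. The proof of the second is the
familiar maximal-set argument for completeness of resolution, with the
empty clause disregarded.

\begin{Fact}\label{sound}
  An autarky verifies every provable clause which it touches.
  Consequently, its domain is included in $\ok G$.
\end{Fact}
\begin{Proof}
  We use induction on proofs, the claim being clear for $\Gamma$ and the
  axioms. Suppose that an autarky $\alpha$ touches, but does not verify,
  the resolvent $B\cup C$ of $B\cup\{x\}$ and $C\cup\{\ovr x\}$. By
  symmetry, let it touch $B$. Then it verifies $B\cup\{x\}$, so
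  $\alpha(x)=\true$. But then it touches $C\cup\{\ovr x\}$ without
  verifying it, a contradiction. The second claim follows because no
  assignment verifies both $\{x\}$ and $\{\ovr x\}$.
\end{Proof}

Call a set of literals \emph{free} if none of its nonempty subsets is a
provable clause.

\begin{Lemma}\label{free}
  For every free set $F$, some autarky with domain $\ok G$ makes all
  literals of $F$ false.
\end{Lemma}
\begin{Proof}
  As clauses are finite, Zorn's lemma lets us assume that $F$ is a
  maximal free set. It contains no literal over $G^\bot$ and, because of
  the axioms, no complementary pair. Suppose it contains neither $x$ nor
  $\ovr x$. By maximality there are provable clauses $B\cup\{x\}$ and
  $C\cup\{\ovr x\}$ with $B,C\subseteq F$. Their resolvent $B\cup C$ is
  included in $F$, so it is empty, and $x\in G^\bot$.

  Thus $F$ consists of exactly one literal for each atom of $\ok G$. Let
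  $\alpha$ be the assignment on $\ok G$ making these literals false. If
  $\alpha$ touches $C\in\Gamma$, then $\ok C$ is nonempty. It is also
  provable, by resolving $C$ with the unit clauses over $G^\bot$. So
  $\ok C$ has a literal outside $F$, and $\alpha$ makes this literal
  true.
\end{Proof}

\begin{Theorem}[{\cite[Theorem 4.9]{WD}}]\label{th:ok}
  For finitely branching $G$, the map $S\mapsto\alpha_S$ is a bijection
  from $\Mod(G)$ onto the classical models of $\ok\Gamma$ over the atoms
  $\ok G$. In particular, the common domain of the models is $\ok G$.
\end{Theorem}
\begin{Proof}
  By Fact \ref{sound} and Lemma \ref{free} with $F=\emptyset$, the set
  $\ok G$ is the greatest domain of an autarky. By Fact \ref{aut}, the
  models therefore correspond to the autarkies with this domain. An
  assignment on $\ok G$ touches $C$ iff $\ok C\neq\emptyset$, and
  verifies $C$ iff it verifies $\ok C$. So it is an autarky iff it
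  satisfies $\ok\Gamma$.
\end{Proof}

In our terms, the consequence relation of \cite[(3.4)]{WD} reads as
follows: $\Gamma\models C$ if, for every $S\in\Mod(G)$, either
$\alpha_S$ verifies $C$, or $\alpha_S$ does not touch $C$ and
$\dom S\neq G$.

\begin{Corollary}[{\cite[Corollary 4.11]{WD}}]
  For finitely branching $G$ and any clause $C$, we have
  $\Gamma\models C$ iff either $\ok C=\emptyset$ and
  $G^\bot\neq\emptyset$, or some nonempty $B\subseteq\ok C$ is provable.
\end{Corollary}
\begin{Proof}
  Models exist, and they correspond to the autarkies with domain $\ok G$.
  If $\ok C=\emptyset$, none of these touches $C$, so $\Gamma\models C$
  iff $G^\bot\neq\emptyset$. Otherwise $\Gamma\models C$ means that all
  of them verify $\ok C$. They do so if $\ok C$ has a nonempty provable
  subclause, by Fact \ref{sound}. If it has none, it is free, and Lemma
  \ref{free} supplies one which does not verify it.
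\end{Proof}

\section{A remark on closure and choice}\label{rem}
Identity \eqref{id} rests on closure, and so does the theorem. Take the
graph $p\rightarrow a\rightleftarrows a'\leftarrow q$, with loops added
at $p$ and $q$. Its nonempty semikernels are $\{a\}$ and $\{a'\}$, with
the incomparable domains $\{a,a',p\}$ and $\{a,a',q\}$. Theorem
\ref{th:main} would thus fail if (c) were dropped from \eqref{csk}.

Lemma \ref{le:main} and Theorem \ref{th:main} use no choice, whereas
Corollary \ref{cor:ex} cannot do without it. (For the related
connection between kernels and choice, see \cite{BGW}.) Given pairwise
disjoint nonempty sets $X_i$, form a graph on their union by joining,
in both directions, any two distinct elements of the same $X_i$. The
closed semikernels are the sets meeting each $X_i$ at most once, and
the domain of such a set is the union of the $X_i$ which it meets. A
model therefore picks exactly one element from every $X_i$. Over ZF,
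the existence of models for all graphs is thus equivalent to the axiom
of choice.

\end{document}
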